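\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title[Strong Vector Equilibria]{Strong Vector Equilibria: Quasiconvex Criteria, Dense Sets and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how far Ky Fan's minimax inequality extends to strong (Pareto) solutions of vector equilibrium problems. For finitely many criteria, each semistrictly quasiconvex and upper semicontinuous along segments, Fan's semicontinuity and diagonal conditions yield a strong solution. They are needed only on a self-segment-dense set, and no weighted sum of the criteria has to be quasiconvex. For continuous bifunctions with metrizable range we prove the corresponding result for every closed convex pointed cone. Without metrizability existence fails: we construct a weakly continuous vector variational inequality, on a weakly compact convex subset of a Hilbert space, that has no strong solution. As an application we obtain Pareto--Nash equilibria of games with semistrictly quasiconvex vector losses.
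\end{abstract}

\maketitle

\section{Introduction}

Many existence theorems of nonlinear analysis and game theory can be deduced from the following result of Ky Fan \cite{Fan}.

\begin{theorem}\label{tKF}
Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space. Suppose that $\varphi:K\times K\to\R$ is upper semicontinuous in the first variable, quasiconvex in the second, and nonnegative on the diagonal. Then some $x_0\in K$ satisfies $\varphi(x_0,y)\ge0$ for all $y\in K$.
\end{theorem}

Let now $f:K\times K\to Z$ take values in a locally convex space ordered by a convex pointed cone $C$. The weak vector equilibrium problem asks for $x_0\in K$ with $f(x_0,y)\notin-\inte C$ for all $y\in K$. The strong problem asks for $x_0\in K$ with
\begin{equation}\label{p}
f(x_0,y)\notin-C\setminus\{0\},\quad\forall y\in K.
\end{equation}
It is the strong problem that expresses Pareto optimality. It is also the harder one, because $-C\setminus\{0\}$ is in general not open and the usual covering arguments break down. For vector variational inequalities, its solvability was posed as an open problem by Chen and Hou \cite{CH}.

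The answers known to us are of two kinds. The first kind restores the covering argument, either through generalized monotonicity or by requiring the sets $\{x:f(x,y)\in-C\setminus\{0\}\}$ to be open; see \cite{AFS,FH,FAOA}. L\'aszl\'o \cite{La} obtains this openness from a property called strong $C$-upper semicontinuity, and shows that the hypotheses can be confined to a self-segment-dense set. He also observes that even affine maps may lack this property \cite[Remark 5.4]{La}. The second kind composes $f$ with a strictly positive functional and solves a scalar problem, as in \cite{Go}. This works for convex criteria. It does not reach the generality of Theorem \ref{tKF}, since a sum of quasiconvex functions need not be quasiconvex. The same obstacle explains why existence theorems for games with vector payoffs assume concavity, or quasiconcavity of a weighted sum \cite{Ba,Sh,Wa}.

Two questions thus arise. Does (\ref{p}) have a solution for quasiconvex criteria under ordinary semicontinuity? And does it always have one when $C$ is closed, $f$ is continuous and $f(x,\cdot)$ is affine with $f(x,x)=0$? We answer the first positively for semistrictly quasiconvex criteria, and the second negatively.

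Theorem \ref{t1} treats finitely many criteria in the dense-set framework of \cite{La}. Its proof uses no weights. To each point we attach the simplicial complex of those groups of criteria that can be improved together. This complex is a cone at every point that does not solve (\ref{p}), while a fixed point argument shows that it cannot be contractible everywhere. Theorem \ref{t2} treats all closed convex pointed cones, for continuous $f$ with metrizable range. Theorem \ref{t3} shows that metrizability cannot be dropped, even for variational inequalities in Hilbert spaces with their weak topologies.

Section 2 collects the tools. Section 3 deals with finitely many criteria, on compact sets and on closed subsets of reflexive Banach spaces. Section 4 contains the theorem for general cones and the counterexample. Section 5 gives applications to games and to variational inequalities of Minty type.

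\section{Preliminaries}

Throughout, $X$ and $Z$ are real Hausdorff locally convex spaces. We write $[y,b]$ and $]y,b[$ for the sets of points $(1-t)y+tb$ with $0\le t\le1$ and $0<t<1$, respectively, and we put $a^+=\max\{a,0\}$.

\begin{definition}[\cite{La,LV}]
A subset $D$ of a convex set $K\subseteq X$ is \emph{self-segment-dense} in $K$ if it is dense in $K$ and $[y,b]\cap D$ is dense in $[y,b]$ for all $y,b\in D$.
\end{definition}

The set $K$ itself and its dense convex subsets are examples. By \cite[Lemma 3.1]{LV}, if $D$ is self-segment-dense and $y_1,\dots,y_n\in D$, then $D\cap\co\{y_1,\dots,y_n\}$ is dense in $\co\{y_1,\dots,y_n\}$. This gives the following form of the Fan--Browder theorem, which is implicit in the first proof of \cite[Theorem 3.1]{La}.

\begin{lemma}\label{lcover}
Let $K\subseteq X$ be nonempty, compact and convex, let $D$ be self-segment-dense in $K$, and let $(V_y)_{y\in D}$ be an open cover of $K$. Then there exist $y_1,\dots,y_n\in D$ and a point $x\in D\cap\co\{y_1,\dots,y_n\}$ that lies in every $V_{y_k}$.
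\end{lemma}

\begin{proof}
Take a finite subcover $(V_{y_k})$ and a subordinate partition of unity $(p_k)$. By Brouwer's theorem, $u\mapsto\sum_kp_k(u)y_k$ has a fixed point $u$ in the convex hull of the $y_k$. Retain only the indices with $p_k(u)>0$. The open set $\bigcap_kV_{y_k}$ meets the convex hull of the retained points at $u$. Hence it meets that hull at a point of $D$.
\end{proof}

\begin{definition}\label{dsq}
Let $K$ be convex and $D\subseteq K$. A function $\varphi:K\to\R$ is \emph{semistrictly quasiconvex towards $D$} if, for all $y\in K$, $b\in D$ and $c\in\R$,
$$\varphi(y)\le c\ \text{ and }\ \varphi(b)<c\quad\Longrightarrow\quad\varphi(z)<c\ \text{ for all }z\in\,]y,b[.$$
If this holds for $D=K$, we call $\varphi$ \emph{semistrictly quasiconvex}.
\end{definition}

For $D=K$ this is the usual notion, with quasiconvexity included. It covers convex functions, and quotients of a nonnegative convex function by a positive concave one. Induction on $n$ shows that a function as in Definition \ref{dsq} satisfies
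\begin{equation}\label{eqco}
\varphi<c\text{ on }\{b_1,\dots,b_n\}\subseteq D\quad\Longrightarrow\quad\varphi<c\text{ on }\co\{b_1,\dots,b_n\}.
\end{equation}

\begin{example}
Restricting $b$ to a dense set is a real weakening, even for continuous functions. Let $K=[-1,1]\times[0,1]$ and $\varphi(y)=-y_1-\sqrt{y_1^2+y_2}$. For $c>0$, the inequality $\varphi(y)\le-c$ is equivalent to $y_2+2cy_1\ge c^2$, and likewise for the strict inequalities. Also $\varphi\le0$ on $K$, and $\varphi<0$ on $D=\{y\in K:y_2>0\}$. So $\varphi$ is semistrictly quasiconvex towards $D$. It is not semistrictly quasiconvex, since $\varphi(-1,0)=\varphi(0,0)>\varphi(1,0)$.
\end{example}

\begin{remark}
In \cite{La}, a map $g$ is called strongly $C$-upper semicontinuous if, for each $x$ and each $k\in C\setminus\{0\}$, one has $g(u)\in g(x)+k-(C\setminus\{0\})$ for $u$ near $x$. Let $C=\R^m_+$ with $m\ge2$. Taking unit vectors for $k$, we see that every sublevel set $\{g_i\le c\}$ is open. A continuous map with this property on a convex set is therefore constant.
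\end{remark}

A \emph{complex} on $\{1,\dots,m\}$ is a family $N$ of subsets that contains $\emptyset$ and is closed under taking subsets. With $\Delta$ the unit simplex of $\R^m$, its realization is
$$|N|=\{\lambda\in\Delta:\{i:\lambda_i>0\}\in N\}.$$
Contractible spaces are understood to be nonempty. We call $N$ a \emph{cone with apex $j$} if $\sigma\cup\{j\}\in N$ for all $\sigma\in N$. In that case $|N|$ is star-shaped about the $j$-th vertex of $\Delta$, and so it is contractible.

The next lemma is related to known results on maps with contractible values \cite{Ho,Mc,Us}, and its last step is the standard carrier argument \cite{Bj}. For general open-graph maps with contractible values, selections require a dimension-type condition on the domain \cite{Us}. None is needed here, because only finitely many values occur.

\begin{lemma}\label{lsel}
Let $K$ be a compact Hausdorff space, and let $N(x)$, $x\in K$, be complexes on $\{1,\dots,m\}$. Suppose that $\{x:\sigma\in N(x)\}$ is open for every $\sigma$, and that every $|N(x)|$ is contractible. Then there is a continuous map $\lambda:K\to\Delta$ with $\lambda(x)\in|N(x)|$ for all $x\in K$.
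\end{lemma}

\begin{proof}
List the distinct complexes $N(x)$ as $N_1,\dots,N_r$, so that $N_p\subseteq N_q$ implies $p\le q$. The set $O_q=\{x:N_q\subseteq N(x)\}$ is open, and $L_q=\{x:N(x)\subseteq N_q\}$ is closed. We construct open sets $W_1,\dots,W_r$ such that
\begin{itemize}
\item[(a)] $\cl W_q\subseteq O_q$,
\item[(b)] $L_q\subseteq W_1\cup\dots\cup W_q$,
\item[(c)] $W_p\cap W_q=\emptyset$ whenever $p<q$ and $N_p\not\subseteq N_q$.
\end{itemize}
Suppose that $W_p$ has been chosen for $p<q$, and put $M=L_q\setminus\bigcup_{p<q}W_p$. By (b), the compact set $M$ misses $L_p$ for $p<q$, so $N(x)=N_q$ on $M$. Thus $M\subseteq O_q$. By (a), $M$ also misses $\cl W_p$ whenever $p<q$ and $N_p\not\subseteq N_q$. Normality of $K$ now provides a suitable neighbourhood $W_q$ of $M$.

The sets $W_q$ cover $K$. Let $\beta=(\beta_1,\dots,\beta_r)$ be a subordinate partition of unity. Let $\Sigma$ be the complex on $\{1,\dots,r\}$ consisting of the sets $\tau$ for which $\{N_q:q\in\tau\}$ is totally ordered by inclusion. By (c), $\beta$ maps $K$ into $|\Sigma|$.

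There is a continuous map $h:|\Sigma|\to\Delta$ that sends the face spanned by each nonempty $\tau\in\Sigma$ into $|N_{\max\tau}|$. To build it, send the vertex $q$ to any point of $|N_q|$ and proceed by induction on the dimension. When the face $\tau$ is reached, its boundary has already been mapped into $|N_{\max\tau}|$. This set is contractible, so the map extends over the face.

Put $\lambda=h\circ\beta$. If $q$ is the largest index with $\beta_q(x)>0$, then $\lambda(x)\in|N_q|\subseteq|N(x)|$ by (a).
\end{proof}

\section{Self-Segment-Dense Sets and Finitely Many Quasiconvex Criteria}

In this section $Z=\R^m$ and $C=\R^m_+$. A pointed cone defined by finitely many inequalities $\ell_i(z)\ge0$ is handled by passing to the components $\ell_i\circ f$. Our first main theorem reads as follows.

\begin{theorem}\label{t1}
Let $K\subseteq X$ be nonempty, compact and convex, and let $D$ be self-segment-dense in $K$. Suppose that every component $f_i$ of $f:K\times K\to\R^m$ has the following properties:
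\begin{itemize}
\item[(i)] for every $y\in D$, the function $f_i(\cdot,y)$ is upper semicontinuous on $K$;
\item[(ii)] for every $x\in K$, the function $f_i(x,\cdot)$ is upper semicontinuous at each point of $K\setminus D$, and its restriction to each segment with endpoints in $D$ is upper semicontinuous;
\item[(iii)] for every $x\in K$, the function $f_i(x,\cdot)$ is semistrictly quasiconvex towards $D$;
\item[(iv)] $f_i(x,x)\ge0$ for every $x\in D$.
\end{itemize}
Then there exists $x_0\in K$ such that
$$f(x_0,y)\notin-\R^m_+\setminus\{0\},\quad\forall y\in K.$$
\end{theorem}

\begin{proof}
For $x\in K$ consider the complex
$$N(x)=\{\sigma\subseteq\{1,\dots,m\}:\text{ some }b\in D\text{ has }f_i(x,b)<0\text{ for all }i\in\sigma\}.$$
By (i), the set $\{x:\sigma\in N(x)\}$ is open for every $\sigma$.

\smallskip
\textbf{I.} \emph{There is $x_0\in K$ such that $|N(x_0)|$ is not contractible.}

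Suppose not, and take $\lambda$ from Lemma \ref{lsel}. Let $\sigma(x)$ be the set of indices $i$ at which $\lambda_i(x)$ is maximal. It is nonempty and belongs to $N(x)$. By continuity of $\lambda$, we have $\sigma(u)\subseteq\sigma(x)$ for all $u$ near $x$. Together with (i), this shows that the sets
$$V_y=\{x\in K:f_i(x,y)<0\text{ for all }i\in\sigma(x)\},\qquad y\in D,$$
are open. They cover $K$, because $\sigma(x)\in N(x)$.

Take $x\in D$ and $y_1,\dots,y_n\in D$ as in Lemma \ref{lcover}, and choose $i\in\sigma(x)$. Then $f_i(x,y_k)<0$ for every $k$. By (\ref{eqco}) we get $f_i(x,x)<0$, contrary to (iv).

\smallskip
\textbf{II.} \emph{If $x$ is not a solution, then $N(x)$ is a cone.}

Choose $y\in K$ and $j$ such that $f_i(x,y)\le0$ for all $i$ and $f_j(x,y)<0$. Let $\sigma\in N(x)$, and let $b\in D$ satisfy $f_i(x,b)<0$ for $i\in\sigma$. By (iii),
$$f_i(x,z)<0\qquad\text{for all }i\in\sigma\text{ and }z\in\,]y,b[.$$
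If $z\in\,]y,b[$ is close enough to $y$, then also $f_j(x,z)<0$. This follows from the first part of (ii) when $y\notin D$, and from the second part when $y\in D$. If $z\notin D$, then by (ii) these finitely many strict inequalities persist near $z$, so they hold at some point of $D$. In either case $\sigma\cup\{j\}\in N(x)$. Hence $N(x)$ is a cone with apex $j$.

\smallskip
Cones are contractible, so the point $x_0$ of Step I is a solution.
\end{proof}

\begin{remark}
The proof gives more than Pareto optimality. Since $N(x_0)$ is not a cone, for each criterion $j$ there is a possibly empty group of criteria that some point of $D$ improves strictly, but that no point of $D$ improves strictly together with $j$.

The denseness of $D$ alone is not sufficient, as the example of \cite{La} shows. Take $m=1$, the unit ball $K$ of $\ell_2$ with the weak topology, its unit sphere $D$, and $f(x,y)=\langle x,y\rangle-1$. Then (i)--(iv) hold, but $f(x,0)=-1$ for all $x$.
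\end{remark}

We next replace compactness by a coercivity condition modelled on \cite[Theorem 4.7]{La}.

\begin{theorem}\label{t11}
Let $X$ be a reflexive Banach space with its weak topology, let $K\subseteq X$ be closed and convex, and let $D$ be self-segment-dense in $K$. Suppose that $f:K\times K\to\R^m$ satisfies (i), (ii) and (iv) of Theorem \ref{t1}, together with:
\begin{itemize}
\item[(iii$'$)] every $f_i(x,\cdot)$, $x\in K$, is semistrictly quasiconvex;
\item[(v)] for some $r>0$ the set $K_r=\{x\in K:\|x\|\le r\}$ is nonempty, and for each $x\in K_r$ there is $y_0\in K$ with $\|y_0\|<r$ and $f(x,y_0)\in-\R^m_+$.
\end{itemize}
Then problem (\ref{p}) has a solution.
\end{theorem}

\begin{proof}
The norm closure of $D$ contains all segments with endpoints in $D$. It is therefore convex, hence weakly closed, and so it equals $K$. By (v) and convexity, the points of $K$ of norm less than $r$ are norm dense in $K_r$. It follows that $D\cap K_r$ is self-segment-dense in the weakly compact set $K_r$. Theorem \ref{t1} gives a solution $x_0$ of the problem on $K_r$.

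Suppose that $f(x_0,y)\in-\R^m_+$ and $f_j(x_0,y)<0$ for some $y\in K$ and some $j$. Take the point $y_0$ that (v) assigns to $x_0$, and choose $z\in\,]y_0,y[\,\cap K_r$. By (iii$'$), $f(x_0,z)\in-\R^m_+$ and $f_j(x_0,z)<0$. This contradicts the choice of $x_0$.
\end{proof}

Two examples on $K=D=[0,1]$, both with continuous $f$, explain the form of (iii) and (iv).

\begin{example}
Plain quasiconvexity does not suffice. Let
$$f(x,y)=\big(-(y-x-\tfrac13)^+,\,-(x-y-\tfrac13)^+\big).$$
Both components are monotone in $y$ and vanish on the diagonal. Yet (\ref{p}) is violated by $y=1$ when $x_0\le\frac12$, and by $y=0$ when $x_0\ge\frac12$.
\end{example}

\begin{example}
The weaker diagonal condition $f(x,x)\notin-C\setminus\{0\}$ of \cite[Theorem 4.1]{La} does not suffice once strong semicontinuity is abandoned. The map $f(x,y)=(-x-y,\,xy)$ satisfies it and is affine in $y$. However, $f(0,1)=(-1,0)$, and $f(x,0)=(-x,0)$ for $x>0$.
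\end{example}

\section{General Ordering Cones and the Strong Vector Equilibrium Problem}

Every closed convex cone in $Z$ has the form
\begin{equation}\label{eqcone}
C=\{z\in Z:\ell(z)\ge0\text{ for all }\ell\in\Lambda\}
\end{equation}
for some set $\Lambda$ of continuous linear functionals. We regard the functions $\ell\circ f$, $\ell\in\Lambda$, as the criteria. For instance, the positive semidefinite cone is described by the functionals $A\mapsto\langle A\xi,\xi\rangle$.

\begin{theorem}\label{t2}
Let $K\subseteq X$ be nonempty, compact and convex, and let the cone (\ref{eqcone}) be pointed. Suppose that $f:K\times K\to Z$ has the following properties:
\begin{itemize}
\item[(i)] $f$ is continuous;
\item[(ii)] $f(K\times K)$ is metrizable;
\item[(iii)] $\ell\circ f(x,\cdot)$ is semistrictly quasiconvex for all $x\in K$ and $\ell\in\Lambda$;
\item[(iv)] $f(x,x)\in C$ for all $x\in K$.
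\end{itemize}
Then there exists $x_0\in K$ such that
$$f(x_0,y)\notin-C\setminus\{0\},\quad\forall y\in K.$$
\end{theorem}

Given (i), condition (ii) holds as soon as $K$ or $Z$ is metrizable. For the proof we replace the quasiconvex criteria by bifunctions that can be added. The construction uses a gauge, in the spirit of Luenberger's benefit function \cite{Lu}. Property (c) below is the diagonal convexity of Zhou and Chen \cite{ZC}.

\begin{lemma}\label{lgauge}
Let $K$ be compact and convex, and let $c>0$. Let $\varphi:K\times K\to\R$ be continuous, semistrictly quasiconvex in the second variable, and nonnegative on the diagonal. Then there is a bounded function $g:K\times K\to\R$ such that
\begin{itemize}
\item[(a)] $g(\cdot,y)$ is upper semicontinuous for every $y\in K$;
\item[(b)] $g(x,y)\le0$ if $\varphi(x,y)\le0$, and $g(x,y)=-1$ if $\varphi(x,y)<-c$;
\item[(c)] $\sum_k\alpha_kg(x,y_k)\ge0$ whenever $x=\sum_k\alpha_ky_k$ is a finite convex combination of points of $K$.
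\end{itemize}
\end{lemma}

\begin{proof}
Let $B$ be the compact set $\{(x,b)\in K\times K:\varphi(x,b)\le-c\}$. Call $t>0$ \emph{admissible} for $(x,y)$ if
$$\varphi\Big(x,\frac{y+tb}{1+t}\Big)<0\quad\text{for every $b$ with }(x,b)\in B.$$
Let $h(x,y)$ be the infimum of the admissible numbers. Put $g(x,y)=h(x,y)-1$ if $\varphi(x,y)<-c$, and $g(x,y)=h(x,y)$ otherwise.

The continuous function $(x,b,y,s)\mapsto\varphi(x,(1-s)b+sy)$ is at most $-c$ on $B\times K\times\{0\}$. By compactness it is negative on $B\times K\times\{s\}$ for some $s\in\,]0,1[$. So $(1-s)/s$ is admissible for all $(x,y)$, and $g$ is bounded.

Fix $y$ and $t$. The points $x$ for which $t$ is not admissible form the projection of a closed subset of $B$, which is a closed set. Hence $h(\cdot,y)$ is upper semicontinuous. Since $\{x:\varphi(x,y)<-c\}$ is open, (a) follows.

If $\varphi(x,y)\le0$, then every $t>0$ is admissible by semistrict quasiconvexity. Thus $h(x,y)=0$, which gives (b).

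Suppose that (c) fails. Put $I=\{k:\varphi(x,y_k)<-c\}$ and $\alpha=\sum_{k\in I}\alpha_k$. Then $\sum_{k\notin I}\alpha_kh(x,y_k)<\alpha$. So $\alpha>0$, and for $k\notin I$ we can choose $t_k$ admissible for $(x,y_k)$ with $\sum_{k\notin I}\alpha_kt_k<\alpha$. By (\ref{eqco}), the point $b=\alpha^{-1}\sum_{k\in I}\alpha_ky_k$ satisfies $\varphi(x,b)<-c$. Now
$$x=\sum_{k\notin I}\alpha_k(1+t_k)\,\frac{y_k+t_kb}{1+t_k}+\Big(\alpha-\sum_{k\notin I}\alpha_kt_k\Big)b$$
is a convex combination of points at which $\varphi(x,\cdot)$ is negative. Hence $\varphi(x,x)<0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
The compact metrizable space $f(K\times K)$ has a countable base. Its subset $f(K\times K)\setminus C$ is covered by the open sets $\{\ell<0\}$, $\ell\in\Lambda$, and hence by countably many of them, say $\{\ell_n<0\}$. Let $g_{n,k}$ be given by Lemma \ref{lgauge} for $\varphi=\ell_n\circ f$ and $c=1/k$, $k\ge1$. Choose $\varepsilon_{n,k}>0$ with $\sum\varepsilon_{n,k}\sup|g_{n,k}|<\infty$. Then $G=\sum\varepsilon_{n,k}g_{n,k}$ has properties (a) and (c).

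Let $f(x,y)\in-C\setminus\{0\}$. Then all the numbers $g_{n,k}(x,y)$ are nonpositive. As $C$ is pointed, $f(x,y)\notin C$, so $\ell_n(f(x,y))<-1/k$ for some $n$ and $k$. Therefore $G(x,y)<0$.

If (\ref{p}) had no solution, the open sets $V_y=\{x:G(x,y)<0\}$, $y\in K$, would thus cover $K$. Lemma \ref{lcover} with $D=K$ would then contradict (c).
\end{proof}

In vector optimization, where $f(x,y)=F(y)-F(x)$, no condition like (ii) is needed. Indeed, by Zorn's lemma a continuous map on a compact set has an efficient point for every closed convex pointed cone. For equilibrium problems the situation is different, already in the affine case.

\begin{theorem}\label{t3}
There exist Hilbert spaces $X$ and $Z$, a nonempty bounded closed convex set $K\subseteq X$, a closed convex pointed cone $C\subseteq Z$ with nonempty norm interior, and a map $T:K\to L(X,Z)$ such that
\begin{itemize}
\item[(i)] $T$ is continuous from the weak topology to the operator norm;
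\item[(ii)] for every $x\in K$ there is $y\in K$ with $T(x)(y-x)\in-C\setminus\{0\}$.
\end{itemize}
With the weak topologies on $X$ and $Z$, the bifunction $f(x,y)=T(x)(y-x)$ satisfies every hypothesis of Theorem \ref{t2} except metrizability, and problem (\ref{p}) has no solution.
\end{theorem}

\begin{proof}
\textbf{I.} \emph{The spaces.} Let $S=\{0,1\}^{\N}$ be the Cantor set. For a nonempty finite binary word $\sigma$, let $|\sigma|$ be its length and $[\sigma]\subseteq S$ its cylinder. Write $s|n$ for the word formed by the first $n$ digits of $s\in S$. Let $H$ be the Hilbert space of real families $v=(v_\sigma)$ with
$$\|v\|^2=\sum_\sigma|\sigma|^{-2}v_\sigma^2<\infty.$$
We identify a Borel probability measure $\mu$ on $S$ with the family $(\mu[\sigma])_\sigma$. The set $P$ of these families is bounded in $H$, since $\sum_{|\sigma|=n}\mu[\sigma]^2\le1$. It is closed and convex, being defined by the conditions $v_\sigma\ge0$, $v_0+v_1=1$ and $v_\sigma=v_{\sigma0}+v_{\sigma1}$.

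Put $X=H\times\ell_2(S)$ and
$$K=\{(\mu,z)\in P\times\ell_2(S):0\le z_s\le\mu[s|n]\text{ for all }s\in S,\ n\ge1\}.$$
The constraints say that $0\le z_s\le\mu(\{s\})$, so $\sum_sz_s\le1$. Thus $K$ is bounded, closed and convex, and hence weakly compact.

Put $Z=\ell_2(S)\times\R$ and
$$C=\{(a,r)\in Z:a_s+r\ge0\text{ for all }s\in S\}.$$
This is a closed convex cone with $(0,1)$ in its norm interior. If $\pm(a,r)\in C$, then $a_s=-r$ for all $s$, which forces $(a,r)=0$. So $C$ is pointed.

\smallskip
\textbf{II.} \emph{The operator.} For $\mu\in P$ and $|\sigma|=n$, let $c_\sigma(\mu)$ be the length of the set $[2^{-n},2^{1-n}]\cap[0,\mu[\sigma]]$, that is,
$$c_\sigma(\mu)=\min\{2^{-n},(\mu[\sigma]-2^{-n})^+\}.$$
Since $c_\sigma(\mu)^2\le2^{-n}\mu[\sigma]$, we have $\sum_{|\sigma|=n}c_\sigma(\mu)^2\le2^{-n}$. Hence $\sum_\sigma|\sigma|^2c_\sigma(\mu)^2$ converges uniformly on $P$, and
$$L_\mu(v)=\sum_\sigma c_\sigma(\mu)v_\sigma$$
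is a bounded linear functional on $H$. Each $c_\sigma$ is weakly continuous. By the uniform convergence, $\mu\mapsto L_\mu$ is continuous from the weak topology to the dual norm. Define
$$T(\mu,z)(v,w)=(-w,\,2L_\mu(v)),\qquad(v,w)\in X.$$
Then (i) holds. As $K$ is bounded, (i) also implies that $f$ is jointly continuous for the weak topologies.

\smallskip
\textbf{III.} \emph{A function that dominates the atoms and has a zero.} Put $\psi_\mu(s)=\sum_{n\ge1}c_{s|n}(\mu)$. This function is continuous and nonnegative on $S$, and $L_\mu(\nu)=\int\psi_\mu\,d\nu$ for $\nu\in P$. The intervals $[2^{-n},2^{1-n}]$ cover $]0,1]$, and $\mu[s|n]\ge\mu(\{s\})$. Therefore
\begin{equation}\label{eqatom}
\psi_\mu(s)\ge\mu(\{s\})\quad\text{for all }s\in S.
\end{equation}
On the other hand, halve $S$ repeatedly, each time keeping a half whose measure does not exceed that of the other. This produces a point $s^*$ with $\mu[s^*|n]\le2^{-n}$ for all $n$, so that
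\begin{equation}\label{eqzero}
\psi_\mu(s^*)=0\quad\text{and}\quad\mu(\{s^*\})=0.
\end{equation}

\smallskip
\textbf{IV.} \emph{Every point can be improved.} Fix $x=(\mu,z)\in K$ and a point $s^*$ as in (\ref{eqzero}). For $y=(\mu',z')\in K$, the relation $T(x)(y-x)\in-C\setminus\{0\}$ means that the numbers
$$d_s=z_s-z'_s+2\int\psi_\mu\,d(\mu'-\mu),\qquad s\in S,$$
are all nonpositive and not all zero. Let $\delta_s$ denote the Dirac measures on $S$ and $e_s$ the unit vectors of $\ell_2(S)$.

Suppose first that $\theta=1-\sum_sz_s>0$. Then $\nu=\mu-\sum_sz_s\delta_s$ is a positive measure of mass $\theta$. Put
$$\mu'=\sum_sz_s\delta_s+\theta\delta_{s^*},\qquad z'=z+\theta e_{s^*}.$$
We have $y\in K$, and (\ref{eqzero}) gives $\int\psi_\mu\,d(\mu'-\mu)=-\int\psi_\mu\,d\nu\le0$. So $d_s\le0$ for all $s$, and $d_{s^*}\le-\theta<0$.

Suppose now that $\sum_sz_s=1$. Choose a finite set $A\subseteq\{s:z_s>0\}$ with $\sum_{s\in A}z_s>\frac12$, and let $\varepsilon=\min_{s\in A}z_s$. Put
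$$\mu'=\mu+\varepsilon\sum_{s\in A}(\delta_{s^*}-\delta_s),\qquad z'=z-\varepsilon\sum_{s\in A}e_s.$$
Again $y\in K$. By (\ref{eqatom}) and (\ref{eqzero}),
$$\int\psi_\mu\,d(\mu'-\mu)=-\varepsilon\sum_{s\in A}\psi_\mu(s)\le-\varepsilon\sum_{s\in A}z_s<-\frac\varepsilon2.$$
Since $z_s-z'_s\le\varepsilon$, we get $d_s<0$ for all $s$. This proves (ii).
\end{proof}

\begin{remark}
Consider $Z=\R^J$ with the product topology and $C=\R^J_+$. By Theorem \ref{t2}, continuous problems satisfying its conditions (iii) and (iv) are always solvable when $J$ is countable. The criteria $d_s$ show that this fails when $J$ has the cardinality of the continuum. Under the continuum hypothesis, countability of $J$ is therefore the exact condition. We do not know whether this remains true without that hypothesis, nor whether Theorem \ref{t1} extends to countably many criteria.
\end{remark}

\section{Applications}

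\subsection{Games with Vector Losses}
Let $K_1,\dots,K_n$ be nonempty compact convex subsets of Hausdorff locally convex spaces, and put $K=K_1\times\dots\times K_n$. Player $p$ chooses $x_p\in K_p$ and has loss functions $u_{p,i}:K\to\R$, $i\in I_p$. Following Shapley \cite{Sh}, we call $x\in K$ a \emph{Pareto--Nash equilibrium} if no player can, by deviating alone, lower one of her losses without raising another.

\begin{theorem}
Suppose that every $u_{p,i}$ is semistrictly quasiconvex in $x_p$, and that one of the following conditions holds:
\begin{itemize}
\item[(a)] the sets $I_p$ are finite, and every $u_{p,i}$ is lower semicontinuous on $K$, upper semicontinuous in the strategies $x_{-p}$ of the other players, and upper semicontinuous along segments in $x_p$;
\item[(b)] every $u_{p,i}$ is continuous, and either $K$ is metrizable or the sets $I_p$ are countable.
\end{itemize}
Then the game has a Pareto--Nash equilibrium.
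\end{theorem}

\begin{proof}
Let $J=\{(p,i):1\le p\le n,\ i\in I_p\}$ and define $f:K\times K\to\R^J$ by
$$f_{p,i}(x,y)=u_{p,i}(y_p,x_{-p})-u_{p,i}(x).$$
In case (a) apply Theorem \ref{t1} with $D=K$. In case (b) apply Theorem \ref{t2}, with $\Lambda$ the set of coordinate functionals. We obtain a solution $x$ of (\ref{p}) for $C=\R^J_+$. If player $p$ had a deviation $y_p$ of the excluded kind, then $y=(y_p,x_{-p})$ would satisfy $f(x,y)\in-C\setminus\{0\}$, since the components of the other players vanish.
\end{proof}

\subsection{Minty Type Vector Variational Inequalities}
For finitely many criteria, Theorem \ref{t1} removes the strong semicontinuity assumptions of \cite[Theorem 5.5]{La}.

\begin{theorem}
Let $K\subseteq X$ be nonempty, compact and convex, let $D$ be self-segment-dense in $K$, and let $F:K\to L(X,\R^m)$. Suppose that the components of $f(x,y)=F(y)(y-x)$ satisfy conditions (ii) and (iii) of Theorem \ref{t1}. Then there exists $x_0\in K$ such that
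$$F(y)(y-x_0)\notin-\R^m_+\setminus\{0\},\quad\forall y\in K.$$
\end{theorem}

\begin{proof}
The map $f$ is continuous in $x$ and vanishes on the diagonal. So (i) and (iv) hold as well, and Theorem \ref{t1} applies.
\end{proof}

\end{document}
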